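# Equivalent Conjunctive Rewriting Using Views with Semi-interval Comparisons Is coN2EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the following problem for conjunctive queries with arithmetic comparisons (CQACs) over the rationals: given a query and a set of views, is the query equivalent to a single CQAC over the views? Without comparisons the problem is NP-complete, and with comparisons it has long been known to be decidable. We prove that it is coN2EXPTIME-complete. Hardness holds for a fixed set of views, with $X\le 0$ and $X\ge 0$ as the only comparisons, and with two of each kind in the query.

We also classify the queries whose comparisons are closed semi-intervals, by their numbers of upper and lower bounds. With arbitrary CQAC views in the input, each class is complete for $\Sigma_3^p$, EXPSPACE, 2EXPTIME or coN2EXPTIME. One upper and one lower bound can force every equivalent CQAC rewriting to have doubly exponential length. Finally, an acyclic Boolean query whose comparisons are closed upper bounds and at most one closed lower bound has an acyclic rewriting whenever it has a rewriting. This fails with two bounds of each kind.

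## 1. Introduction

A single SELECT DISTINCT block of SQL, with a conjunction of joins and comparisons as its condition, is known as a conjunctive query with arithmetic comparisons (CQAC). A basic task in query optimization is to replace such a query by an equivalent one that reads only materialized views. In this paper a *rewriting* is a single CQAC over the views that is equivalent to the query.

Levy, Mendelzon, Sagiv and Srivastava [9] showed that, without comparisons, the existence of a rewriting is NP-complete, and that a rewriting never needs more subgoals than the query. Afrati, Li and Mitra [3] proved decidability for CQACs through a doubly exponential bound on the size of a rewriting. To our knowledge, neither the complexity of the problem nor the need for such long rewritings has been determined. We settle both questions.

**Theorem 1.1.** *Deciding whether a CQAC query has a rewriting using a given set of CQAC views is coN2EXPTIME-complete.*

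Very simple comparisons already cause this complexity. A closed left semi-interval comparison (LSI) has the form $X\le c$, and a closed right semi-interval comparison (RSI) has the form $X\ge c$. Let $\mathrm{SI}(\ell,r)$ be the class of CQACs with at most $\ell$ closed LSIs, at most $r$ closed RSIs, and no other comparisons. We allow $\ell$ and $r$ to be infinite. Reversing the order exchanges the two kinds, so we may assume $\ell\ge r$.

Afrati and Damigos [2] show that containment in a query of $\mathrm{SI}(\infty,1)$, their closed RSI1 class, is in NP. They single out $\mathrm{SI}(2,2)$ as the next case. For rewriting, we obtain the complexity of every class.

**Theorem 1.2.** *For queries in $\mathrm{SI}(\ell,r)$ and arbitrary CQAC views, the existence of a rewriting has the complexity shown in Table 1. In each of the last three rows, hardness holds for a fixed set of views and for Boolean queries, with all comparisons of the forms $X\le0$ and $X\ge0$.*

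| Closed LSIs | Closed RSIs | Complexity | Upper bound | Lower bound |
|---|---|---|---|---|
| $\ell\ge0$ | $r=0$ | $\Sigma_3^p$-complete | Thm. 7.3 | Appendix B |
| $\ell=1$ | $r=1$ | EXPSPACE-complete | Thm. 7.3 | Section 5 |
| $\ell\ge2$ | $r=1$ | 2EXPTIME-complete | Thm. 7.3 | Section 5 |
| $\ell\ge2$ | $r\ge2$ | coN2EXPTIME-complete | Thm. 6.2 | Section 5 |

*Table 1: Existence of a rewriting, by the comparisons in the query.*

To see why rewritings can be long, consider
$$Q() \text{ :- } e(X,Y),\ X\ge0,\ Y\le0 .$$
This query is implied by an $e$-path of any length from a nonnegative value to a nonpositive value, and the implication needs every edge. We construct queries and views for which a rewriting must contain such a path, running through all values of a counter with exponentially many bits.

**Theorem 1.3.** *There are a fixed set of views and Boolean queries $Q_n\in\mathrm{SI}(1,1)$, of size polynomial in $n$, such that $Q_n$ has a rewriting and every rewriting has at least $2^{2^n}-1$ subgoals. Yet $Q_n$ is equivalent to a union of three CQACs over the views, each of polynomial size.*

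For queries and views without comparisons, an acyclic query that has a rewriting has an acyclic one [7]. The conclusions of [2] ask what happens with semi-interval comparisons. For Boolean queries with closed comparisons, the boundary lies between the last two rows of Table 1. Comparisons count as hyperedges in our definition of acyclicity.

**Theorem 1.4.** *(a) If an acyclic Boolean query in $\mathrm{SI}(\infty,1)$ has a rewriting using CQAC views, then it has an acyclic rewriting. (b) This fails for $\mathrm{SI}(2,2)$, even when the views use only closed semi-interval comparisons.*

Sections 2 and 3 contain related work and definitions. Section 4 introduces a succinct satisfiability problem, which Section 5 reduces to rewriting. Sections 6 and 7 prove the upper bounds, and Section 8 treats acyclic rewritings. Two auxiliary reductions are in the appendices.

## 2. Related work

*CQAC containment:* Containment of CQACs is in $\Pi_2^p$ by Klug's canonical database test [8], and van der Meyden [10] proved it $\Pi_2^p$-hard. His reduction reads a truth value from the position of an unconstrained variable, and [2] adapts this idea to semi-intervals. Our test subgoals use the same idea. Lemma 7.1 is a compact form of the Datalog containment test for RSI1 queries in [2, 3]. Sternbach and Cohen [11] study how to reduce the number of test databases.

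*Equivalent rewritings:* The decidability proof in [3] merges variables of a rewriting that behave alike on all canonical databases. Section 6 recasts that argument as a product construction, so the new part of Theorem 1.1 is the lower bound. Afrati, Chirkova, Gergatsoulis and Pavlaki [1] give an algorithm intended to improve on exhaustive enumeration. The result on acyclic rewritings without comparisons is due to Geck, Keppeler, Schwentick and Spinrath [7, Theorem 5.4].

*Products of structures:* Deciding whether a product of explicitly listed structures maps homomorphically to a target is NEXPTIME-complete, as shown by Willard [12] and sharpened by ten Cate and Dalmau [6]. We borrow from [6] the decomposition of the successor relation into product relations. Our setting needs exponentially many factors and relations, all produced from one query by fixed views. That same query must also detect violated constraints, and the rewriting may compare elements of the product. We handle the last difficulty with the standard coding of a bit by two complementary bits.

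## 3. Preliminaries

Databases are finite, their values are rational numbers, and we use set semantics. A *term* is a variable or a constant.

We write a CQAC as $Q=Q_0+\beta$. Here $Q_0$ is its set of relational subgoals and $\beta$ is a conjunction of comparisons ($<,\le,=,\ne,\ge,>$) between terms. We assume that $\beta$ is satisfiable and that $Q$ is *safe*, meaning that every variable occurs in $Q_0$. The word "subgoal" refers to relational subgoals. Repeated variables and constants in subgoals are not counted as comparisons.

A *valuation* $\nu$ of $Q$ assigns rationals to its variables and satisfies $\beta$. It is a valuation *in* $D$ if $\nu(Q_0)\subseteq D$. The answer $Q(D)$ consists of the images of the head under the valuations in $D$. We write $Q'\sqsubseteq Q$ if $Q'(D)\subseteq Q(D)$ for every $D$. A *containment mapping* from $Q$ to $Q'$ fixes constants, sends subgoals to subgoals, and sends the head to the head. It need not respect comparisons.

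Let $\mathcal V$ be a set of CQAC views and let $R$ be a CQAC over their names. The *expansion* $R^{exp}$ replaces each subgoal by the body of its view, with fresh *hidden* variables in place of the variables outside the view's head. Thus $R^{exp}(D)=R(\mathcal V(D))$. We call $R$ a *rewriting* of $Q$ if $R^{exp}$ is equivalent to $Q$. A rewriting may use any comparisons and any constants.

CQACs are monotone. Hence, for Boolean $Q$, we have $Q\sqsubseteq R^{exp}$ if and only if $R$ is true on $\mathcal V(\nu(Q_0))$ for every valuation $\nu$ of $Q$.

## 4. Reasoning with Succinct Clause Sets

In Sections 4 and 5 we fix finite $\ell,r\ge1$ and put $k=r+\ell$.

### 4.1. Clauses over long strings

For $n\ge1$, a *string* is a binary word of length $2^n$, with positions $p\in\{0,1\}^n$. Strings serve as propositional variables. We write $\top$ for the string of ones and $\bot$ for the string of zeros. A *clause* is a tuple $(s_1,\dots,s_k)$ of strings, read as
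$$s_1\wedge\dots\wedge s_r\ \rightarrow\ s_{r+1}\vee\dots\vee s_k .$$
Shorter clauses are obtained by repeating strings. A set of clauses is *satisfiable* if it has a satisfying assignment in which $\top$ is true and $\bot$ is false.

A *scheme* is a map $\sigma$ from positions to $\{0,1\}^k\cup\{*\}$. It generates every clause such that, at each position $p$, the tuple $(s_1[p],\dots,s_k[p])$

- equals $\sigma(p)$, if $\sigma(p)\neq *$;
- is $0^k$ or $1^k$, if $\sigma(p)=*$.

A *succinct clause set* $\Phi$ is given by a Boolean circuit that computes $\sigma_a(p)$ from a binary *address* $a$ and a position $p$. It consists of all clauses generated by the schemes $\sigma_a$.

**Lemma 4.1.** *Unsatisfiability of succinct clause sets is EXPSPACE-hard for $(\ell,r)=(1,1)$, 2EXPTIME-hard for $(2,1)$, and coN2EXPTIME-hard for $(2,2)$.*

The proof is in Appendix A.

### 4.2. Coding strings as vectors

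Put $d=n+1$ and $I=\{0,1\}^d$. We also write an index $i\in I$ as $(p,b)$, with $p$ a position and $b$ a bit. The *code* of a string $s$ is the vector $\hat s\in\{0,1\}^I$ such that $\hat s(p,b)=1$ exactly when $s[p]=b$.

The *pair* of $z\in\{0,1\}^I$ at $p$ is $(z(p,0),z(p,1))$. Thus $z$ is a code exactly when all its pairs are $(0,1)$ or $(1,0)$. Call $z$ *high* if one of its pairs is $(1,1)$, and *low* if it is neither high nor a code.

For each address $a$ and index $i=(p,b)$, define
$$\mathrm{Col}(a,i)=\begin{cases}\{0^k,1^k\}&\text{if }\sigma_a(p)=*,\\ \{\sigma_a(p)\}&\text{if }\sigma_a(p)\ne*\text{ and }b=1,\\ \{\text{the bitwise complement of }\sigma_a(p)\}&\text{if }\sigma_a(p)\ne*\text{ and }b=0.\end{cases}$$
We add two further addresses, with
$$\mathrm{Col}(\mathit{start},i)=\{1^r\,b^\ell\},\qquad \mathrm{Col}(\mathit{end},i)=\{(1-b)\,1^{r-1}\,0^\ell\}.$$
Addresses are lengthened to make room for these two, and spare addresses are treated as $\mathit{end}$. Vectors $z_1,\dots,z_k$ *fit* the address $a$ if $(z_1(i),\dots,z_k(i))\in\mathrm{Col}(a,i)$ for every $i\in I$.

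**Lemma 4.2.**

1. *Let $z\le z'$ coordinatewise. If $z$ is high, or if $z$ is a code and $z'\ne z$, then $z'$ is high.*
2. *The codes of a clause generated by $\sigma_a$ fit $a$.*
3. *Vectors that fit the address of a scheme are all high, or all low, or are the codes of a clause of $\Phi$.*
4. *If $z_1,\dots,z_k$ fit $\mathit{start}$, then $z_k=\hat\top$. If they fit $\mathit{end}$, then $z_1=\hat\bot$.*

*Proof.* Parts 1, 2 and 4 are immediate from the definitions. For part 3, every vector has the pair $(0,1)$ or $(1,0)$ at a position with $\sigma_a(p)\ne*$. At every other position all $k$ vectors have the same pair. If one of these common pairs is $(1,1)$, all vectors are high. Otherwise, if one is $(0,0)$, all are low. In the remaining case they are the codes of a clause generated by $\sigma_a$. ∎

From the circuit for $\Phi$ we can build, in polynomial time, a circuit $K$ of NAND gates that accepts $(a,i,\bar c)$ exactly when $\bar c\in\mathrm{Col}(a,i)$. We call its three groups of inputs the *address*, *index* and *column* inputs.

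## 5. Hardness Results

We construct views that depend only on $k$, and a query $Q=Q_\Phi$ that has a rewriting exactly when $\Phi$ is unsatisfiable.

The signs of $d$ unconstrained variables of $Q$ spell an index $i$, which gives one database for each $i\in I$. A rewriting must be true on the view instances of all these databases. Each of its variables therefore receives a vector of signs in $\{0,1\}^I$. The query contains a description of $K$, and the views force the rewriting to evaluate $K$ correctly in every coordinate. The rewriting picks each address bit by choosing between two views, so the address is the same in all coordinates.

### 5.1. The construction

**Construction of the views.** We use relations $\mathit{gate}$, $\mathit{out}$, $\mathit{adr}$, $\mathit{idx}$, $\mathit{cl}$ and $\mathit{next}$, of arities $4,2,2,3,2k+1$ and $2$. Let $\mathrm{Pool}(U,U',W,X)$ be the set consisting of

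- all $\mathit{gate}$, $\mathit{out}$, $\mathit{adr}$ and $\mathit{cl}$ atoms with arguments in $\{U,U'\}$;
- the four atoms $\mathit{idx}(A,W,A')$ with $A,A'\in\{U,U'\}$;
- the *loop atom* $\mathit{cl}(U,X,\dots,X,U,\dots,U)$, with $k$ copies of $X$.

There are seven *tested views*. Each has its own relation $\mathit{test}_V$ and has the form
$$V(\bar Z)\text{ :- }B_V(\bar Z),\ \mathit{test}_V(\bar Z,P,P',N,N'),\ P\ge0,\ P'\ge0,\ N\le0,\ N'\le0,$$
where $B_V$ is given in Table 2. In addition, $\mathit{next}$ and each $\mathit{test}_V$ have a *copy view*, which returns the whole relation.

| View $V(\bar Z)$ | $B_V(\bar Z)$ | Intended tuples for index $i$ |
|---|---|---|
| $V_{gate}(T,Y,Y',Y'')$ | $\mathit{gate}(T,Y,Y',Y'')$ | $([1],[c],[c'],[1-cc'])$ |
| $V_{out}(T,Y)$ | $\mathit{out}(T,Y)$ | $([1],[1])$ |
| $V_0(T,Y)$ | $\mathit{adr}(T,Y)$ | $([1],[0])$ |
| $V_1(T,Y)$ | $\mathit{adr}(T,Y)$ | $([1],[1])$ |
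| $V_{idx}(T,W,Y)$ | $\mathit{idx}(T,W,Y)$ | $([1],W_j,[i_j])$ |
| $V_{cl}(T,\bar X,\bar Y)$ | $\mathit{cl}(T,\bar X,\bar Y)$ | $([1],[c_1],\dots,[c_k],[c_1],\dots,[c_k])$ |
| $V_{pool}(U,U',W,X)$ | $\mathrm{Pool}(U,U',W,X)$ | $([i_1],[1-i_1],W_j,[c])$ |

*Table 2: The tested views. The letters $c,c',c_1,\dots,c_k$ range over bits, and $1\le j\le d$. The bracket notation is defined below.*

**Construction of $Q$.** The variables of $Q$ are $U,U',W_1,\dots,W_d,T,X_1,\dots,X_k$, and a variable $Y_w$ for each input or gate $w$ of $K$. The query is Boolean, and its comparisons are
$$X_1\ge0,\ \dots,\ X_r\ge0,\qquad X_{r+1}\le0,\ \dots,\ X_k\le0 .$$

An *orientation* names the variables $U,U'$ as $[1],[0]$, in one of the two possible ways. Given an orientation and an index $i$, Table 2 lists the *intended tuples* of each tested view. They are tuples of variables of $Q$. The *relevant position* of an intended tuple is $j$ for the tuple $([1],W_j,[i_j])$ of $V_{idx}$, and is $1$ for the tuples of all other views. A tuple intended for $i$ is intended for every index that agrees with $i$ at the relevant position.

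The subgoals of $Q$ form five groups.

1. *Path:* $\mathit{next}(W_j,W_{j+1})$ for $1\le j<d$.
2. *Circuit:*
   - $\mathit{gate}(T,Y_w,Y_{w'},Y_{w''})$ for each gate $w''$ with inputs $w,w'$;
   - $\mathit{out}(T,Y_w)$ for the output gate $w$;
   - $\mathit{adr}(T,Y_w)$ for each address input $w$;
   - $\mathit{idx}(T,W_j,Y_w)$ for the $j$-th index input $w$;
   - $\mathit{cl}(T,X_1,\dots,X_k,Y_{w_1},\dots,Y_{w_k})$, where $w_1,\dots,w_k$ are the column inputs.
3. *Pool:* the atoms of $\mathrm{Pool}(U,U',W_j,X_1)$ for $1\le j\le d$.
4. *Gadget 1:* for each orientation, each index $i$, and each intended tuple $\bar A$ of a view $V$, with relevant position $j$, the atom
$$\mathit{test}_V(\bar A,[1],W_j,[0],[0])\ \text{ if } i_j=1,\qquad \mathit{test}_V(\bar A,[1],[1],[0],W_j)\ \text{ if } i_j=0 .$$
5. *Gadget 2:* for each orientation, each tested view $V$, each tuple $\bar A$ of variables of $Q$ of the arity of $V$, and each variable $Z$ of $Q$, the atoms
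$$\mathit{test}_V(\bar A,[1],[0],Z,Z),\qquad \mathit{test}_V(\bar A,Z,Z,[1],[0]).$$

The indices $0^d$ and $1^d$ already produce all of gadget 1, and all arities are fixed. So $Q$ can be constructed in polynomial time.

### 5.2. Properties of the construction

**Lemma 5.1.** *Let $g$ map the variables of $Q$ to variables of $Q$, fixing every $W_j$. Then $g(Q_0)\subseteq Q_0$ in both of the following cases.*

*(a) $g$ permutes $\{U,U'\}$ and sends $T$, all $X_j$ and all $Y_w$ into $\{U,U'\}$.*

*(b) $g$ fixes $U$ and $U'$, sends all $X_j$ to $X_1$, and sends $T$ and all $Y_w$ to $U$.*

*Proof.* The path and both gadgets are preserved by every map that fixes the $W_j$ and permutes $\{U,U'\}$. In both cases, circuit and pool subgoals go to pool subgoals. In case (b), the $\mathit{cl}$ subgoal of the circuit goes to the loop atom. ∎

Call a valuation $\nu$ of $Q$ *flat* if $\nu(U)$ and $\nu(U')$ are both nonnegative or both nonpositive. Otherwise call it *split*. A split valuation determines the orientation with $\nu([1])>0>\nu([0])$. It also determines the index $i$ with $i_j=1$ exactly when $\nu(W_j)\ge0$.

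**Lemma 5.2.** *Let $V$ be a tested view and let $D=\nu(Q_0)$.*

1. *If $\nu$ is flat and $B_V(\bar A)\subseteq Q_0$, then $\nu(\bar A)\in V(D)$.*
2. *If $\nu$ is split, then $V(D)$ contains the images of the tuples intended for its orientation and index. If moreover $\nu$ never takes the value $0$, then $V(D)$ contains nothing else.*

*Proof.* For part 1 use gadget 2. Take its first atom with $Z=X_k$ if both values are nonnegative, and its second atom with $Z=X_1$ otherwise.

For part 2, if $\bar A$ is intended, then $B_V(\bar A)$ consists of pool subgoals and gadget 1 supplies the test atom. Now assume that $\nu$ avoids $0$. An atom of gadget 2 cannot satisfy the comparisons of $V$, because $\nu(U)$ and $\nu(U')$ have opposite signs. An atom of gadget 1 satisfies them only if it was created for the orientation of $\nu$ and for the correct bit at the relevant position. Its tuple is then intended. ∎

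### 5.3. From an unsatisfiable clause set to a rewriting

For a $k$-tuple $\bar Z$ of variables, let $Q_0[\bar Z]$ be a copy of $Q_0$ in which $\bar X$ is replaced by $\bar Z$, and $T$ and the $Y_w$ are replaced by fresh variables. The variables $U,U',W_j$ are kept. The *cover* of this copy with address $a$ consists of

- the copy-view subgoal for each of its $\mathit{next}$ and test atoms;
- the corresponding tested-view subgoal for each of its circuit atoms, using $V_{a_j}$ for the $j$-th address input;
- the subgoals $V_{pool}(U,U',W_j,Z_1)$ for $1\le j\le d$.

The expansion of the cover contains $Q_0[\bar Z]$. Also, for each tested subgoal $V(\bar A)$ of the cover, $B_V(\bar A)\subseteq Q_0[\bar Z]$.

**Lemma 5.3.** *If $\Phi$ is unsatisfiable, then $Q$ has a rewriting.*

*Proof.* Take a variable $Z_s$ for each string $s$, and form the following *rows*:

- $(Z_{s_1},\dots,Z_{s_k})$ with address $a$, for each clause generated by $\sigma_a$;
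- $(X_1,\dots,X_1,Z_\top,\dots,Z_\top)$, with $r$ copies of $X_1$ and address $\mathit{start}$;
- $(Z_\bot,X_2,\dots,X_k)$ with address $\mathit{end}$.

Let $R$ consist of the covers of the copies $Q_0[\bar Z]$, one for each row $\bar Z$, together with the comparisons of $Q$ on $X_1,\dots,X_k$.

*We show $R^{exp}\sqsubseteq Q$.* Given a valuation of $R^{exp}$ in a database, declare $s$ true when the value of $Z_s$ is nonnegative. Since $\Phi$ is unsatisfiable, $\top$ is false, or $\bot$ is true, or some clause is false. In each case the corresponding row has $r$ nonnegative values followed by $\ell$ nonpositive values. The copy of $Q_0$ for that row makes $Q$ true.

*We show $Q\sqsubseteq R^{exp}$.* Let $\nu$ be a valuation of $Q$. We define a map $g$ from the variables of $R$ to those of $Q$ such that $\nu\circ g$ is a valuation of $R$ in $\mathcal V(\nu(Q_0))$.

Suppose $\nu$ is flat. Let $g$ fix $U,U'$, the $W_j$ and the $X_j$, and send every $Z_s$ to $X_1$. It sends the fresh variables of the end row to their originals, and all other fresh variables to $U$. On the copy for the end row, $g$ induces the identity of $Q_0$. On every other copy it induces the map of Lemma 5.1(b). So the copy-view subgoals hold, and the tested subgoals hold by Lemma 5.2(1). The comparisons hold because the $X_j$ are fixed.

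Suppose $\nu$ is split, with index $i$. Put
$$g(U)=[i_1],\quad g(U')=[1-i_1],\quad g(W_j)=W_j,\quad g(Z_s)=[\hat s(i)].$$
Send $X_j$ to $[1]$ for $j\le r$ and to $[0]$ for $j>r$, so that the comparisons hold. A row with address $a$ now goes to $([c_1],\dots,[c_k])$ for some $\bar c\in\mathrm{Col}(a,i)$. In its copy, send $T$ to $[1]$, and send each $Y_w$ to $[c]$, where $c$ is the value of $w$ when $K$ runs on $(a,i,\bar c)$. This run accepts, so every tested subgoal goes to an intended tuple and holds by Lemma 5.2(2). The copy-view subgoals hold by Lemma 5.1(a). ∎

**Lemma 5.4.** *For every $\Phi$, the query $Q$ is equivalent to a union of three polynomial-size CQACs over the views.*

*Proof.* Let $R_0$ be a cover of $Q_0[\bar X]$, with any address, together with the comparisons of $Q$. Its expansion is contained in $Q$, and it is true on the view instance of every flat valuation.

Next take the subgoals $V_{pool}(U,U',W_j,U)$ for all $j$. Add the copy-view subgoals for those $\mathit{next}$ and test atoms of $Q$ that use only $U,U'$ and the $W_j$. Obtain $R_1$ by adding $U\ge0$ and $U'\le0$, and $R_2$ by adding $U\le0$ and $U'\ge0$. Both expansions are contained in $Q$, by Lemma 5.1(a) with the $X_j$ sent to variables of suitable sign. For a split valuation, the map $U\mapsto[i_1]$, $U'\mapsto[1-i_1]$ satisfies $R_1$ or $R_2$. ∎

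### 5.4. From a rewriting to an unsatisfiable clause set

Suppose that some variables of a CQAC $R$ over the views are labelled with strings. A *proper coloring* gives each labelled variable the color 0 or 1, subject to three conditions.

- **(C1)** Variables labelled $\top$ have color 1, and variables labelled $\bot$ have color 0.
- **(C2)** Two variables with the same label that occur in a common comparison have the same color.
- **(C3)** If $V_{cl}(T,Z_1,\dots,Z_k,\bar Y)$ is a subgoal and the labels of $Z_1,\dots,Z_k$ form a clause of $\Phi$, then their colors are not $1^r0^\ell$.

**Lemma 5.5.** *Every rewriting $R$ of $Q$ has a labelling that admits no proper coloring.*

*Proof.* **The labelling.** Let $L\ge0$ bound the absolute values of the constants in $R$. For each $i\in I$, choose an injective split valuation $\nu_i$ of $Q$ with index $i$, all of whose values have absolute value greater than $L$. Put $D_i=\nu_i(Q_0)$. Since $Q$ is true on $D_i$, there is a valuation $g_i$ of $R$ in $\mathcal V(D_i)$. In particular, the subgoals of $R$ contain no constants. By Lemma 5.2(2), $g_i$ sends every tested subgoal to the image of a tuple intended for $i$.

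For a variable $Z$ of $R$, let $\gamma(Z)=(g_i(Z))_{i\in I}$. Its *sign vector* is the element of $\{0,1\}^I$ that has 1 in the positive coordinates. Label $Z$ with $s$ if its sign vector is $\hat s$.

Suppose, for a contradiction, that $\chi$ is a proper coloring. Extend it by giving color 1 to variables with high sign vectors and color 0 to variables with low sign vectors. We construct a database on which $R^{exp}$ is true and $Q$ is false.

**The database.** Order the finitely many vectors $\gamma(Z)$ lexicographically, and embed this order into the interval $(0,1)$ by a map $\rho$. Put
$$\mu(Z)=\begin{cases}L+\rho(\gamma(Z))&\text{if }\chi(Z)=1,\\ -L-1+\rho(\gamma(Z))&\text{if }\chi(Z)=0.\end{cases}$$
Then $|\mu(Z)|>L$, and the value $\mu(Z)$ determines both $\gamma(Z)$ and $\chi(Z)$. We check that $\mu$ satisfies the comparisons of $R$, each of which holds under every $g_i$.

- For $Z\le Z'$, we have $\gamma(Z)\le\gamma(Z')$ coordinatewise, hence lexicographically. Lemma 4.2(1) and (C2) give $\chi(Z)\le\chi(Z')$. So $\mu(Z)\le\mu(Z')$.
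- For $Z\ne Z'$, the vectors differ, so the values under $\mu$ differ. Equalities and strict inequalities between variables follow by combining these two arguments.
- For $Z\le c$ or $Z<c$, all coordinates of $\gamma(Z)$ are negative. The sign vector is low, so $\mu(Z)<-L\le c$. For $Z\ge c$ or $Z>c$, the sign vector is high, so $\mu(Z)>L\ge c$.
- A comparison $Z\ne c$ holds under $\mu$, and $Z=c$ cannot occur in $R$.

Give all hidden variables the value 0. This extends $\mu$ to a valuation of $R^{exp}$. Let $D$ be the image of its subgoals. Hidden variables occur only in test atoms. So every value in any other fact of $D$ has the form $\mu(Z)$, and thereby has a vector, a sign vector and a color.

**The query is false on $D$.** Suppose $h$ is a valuation of $Q$ in $D$. Every variable of $Q$ occurs outside the test subgoals, so its value has a vector. The comparisons of $Q$ say that
$$h(X_1),\dots,h(X_k)\ \text{ have the colors }\ 1^r0^\ell. \tag{1}$$

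All $\mathit{next}$ facts of $D$ come from the copy view. Hence the $i$-th coordinates of $h(W_1),\dots,h(W_d)$ form a $\mathit{next}$-path in $D_i$. There is only one such path with $d$ vertices, so the $i$-th coordinate of $h(W_j)$ is $\nu_i(W_j)$.

Let $e\in\{0,1\}^I$ be the vector with $e(i)=i_1$, and let $\bar e$ be its complement. Both are nonconstant. Both are high, since $i_1$ is a bit of the position $p$.

Consider the first argument of a $\mathit{gate}$, $\mathit{out}$, $\mathit{adr}$, $\mathit{idx}$ or $\mathit{cl}$ fact of $D$. By Table 2, its sign vector is $e$ or $\bar e$ if the fact comes from $V_{pool}$, and is all ones if the fact comes from another view. All circuit subgoals have the same first argument $T$. This leaves two cases.

*Case 1: the images of all circuit subgoals come from $V_{pool}$.* Consider the image of the $\mathit{cl}$ subgoal. If it comes from a loop atom, then $h(X_1)=\dots=h(X_k)$. Otherwise all these values have sign vectors in $\{e,\bar e\}$, and so have color 1. Both alternatives contradict (1).

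*Case 2: none of these images comes from $V_{pool}$.* For each circuit subgoal, choose a subgoal of $R$ that produces its image. For the $j$-th address input, the chosen view is $V_{a_j}$ for some bit $a_j$. This defines a single address $a$. Let $z_1,\dots,z_k$ be the sign vectors of $h(X_1),\dots,h(X_k)$.

Fix $i$. In coordinate $i$, each chosen subgoal is the image of an intended tuple. By Table 2, the $i$-th signs of the values $h(Y_w)$ therefore form an accepting run of $K$ on
$$(a,\ i,\ z_1(i),\dots,z_k(i)).$$
The index inputs receive $i$ because the $i$-th coordinate of $h(W_j)$ is $\nu_i(W_j)$. As $i$ was arbitrary, $z_1,\dots,z_k$ fit $a$.

Now apply parts 3 and 4 of Lemma 4.2. If the vectors are all high or all low, their colors are equal. If they are the codes of a clause of $\Phi$, then (C3) applies to the chosen $V_{cl}$ subgoal. If $z_k=\hat\top$ or $z_1=\hat\bot$, then (C1) applies. Each alternative contradicts (1).

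Thus $R^{exp}$ is true and $Q$ is false on $D$, although $R$ is a rewriting. ∎

### 5.5. Consequences

**Theorem 5.6.** *The query $Q_\Phi$ has a rewriting if and only if $\Phi$ is unsatisfiable. If it has a rewriting with $m$ subgoals, then $\Phi$ has an unsatisfiable subset of at most $m$ clauses.*

*Proof.* Lemma 5.3 gives one direction. Conversely, label a rewriting as in Lemma 5.5. Let $\Phi'$ consist of the clauses of $\Phi$ that occur as labels of a $V_{cl}$ subgoal, as in (C3). Then $|\Phi'|\le m$. A satisfying assignment for $\Phi'$ would give a proper coloring, by coloring each labelled variable with the truth value of its label. ∎

Together with Lemma 4.1, this proves the lower bounds in Theorem 1.1 and in the last three rows of Table 1. The rewriting of Lemma 5.3 uses only the comparisons of $Q$. So these bounds also hold when rewritings are restricted to semi-interval comparisons.

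*Proof of Theorem 1.3.* Take $\ell=r=1$. Read positions, $n$-bit addresses and strings as binary numbers, with position 0 least significant. Let $\sigma_a(p)$ be $*$ for $p>a$, be $(1,0)$ for $p=a$, and be $(0,1)$ for $p<a$.

These schemes generate exactly the clauses $s\rightarrow s-1$ for $s\ne\bot$. The clauses form a chain from $\top$ to $\bot$ of length $2^{2^n}-1$. The chain is unsatisfiable and all its proper subsets are satisfiable. Apply Theorem 5.6 and Lemma 5.4. ∎

## 6. The Product Rewriting. Membership in coN2EXPTIME

Let $Q$ and $\mathcal V$ now be arbitrary, of total size $s$. Let $C$ consist of 0 and their constants. An *automorphism* is an increasing bijection of $\mathbb Q$ that fixes $C$ pointwise. Queries with constants in $C$ commute with automorphisms.

Up to automorphisms, $Q$ has $N\le2^{O(s\log s)}$ valuations. Choose representatives $\nu_1,\dots,\nu_N$ and put $D_j=\nu_j(Q_0)$.

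**Construction of the product $\Pi$.** Its terms are vectors in $\mathbb Q^N$. For $c\in C$, the vector $(c,\dots,c)$ is read as the constant $c$. Every other vector is read as a variable.

- $V(A_1,\dots,A_m)$ is a subgoal if, for every $j$, the $j$-th coordinates of $A_1,\dots,A_m$ form a tuple of $V(D_j)$.
- The comparisons are all those among the variables of these subgoals and the constants in $C$ that hold in every coordinate.
- The head is the tuple of vectors whose $j$-th coordinates form the image of the head of $Q$ under $\nu_j$.

Up to renaming variables, $\Pi$ does not depend on the choice of representatives.

**Lemma 6.1.** *$Q$ has a rewriting if and only if $\Pi$ is safe and $\Pi^{exp}\sqsubseteq Q$. In that case $\Pi$ is a rewriting.*

*Proof.* If $\Pi$ is safe, projection to coordinate $j$ is a valuation of $\Pi$ in $\mathcal V(D_j)$ with the same head tuple as $\nu_j$. By automorphisms and monotonicity, $Q\sqsubseteq\Pi^{exp}$. This proves the "if" direction and the last sentence.

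Conversely, let $R$ be a rewriting. It may use constants outside $C$. In each of the open intervals into which $C$ divides $\mathbb Q$, choose an open subinterval that contains no constant of $R$. Let $\Omega$ be the union of $C$ and these subintervals. Every finite set can be moved into $\Omega$ by an automorphism, so we may take all $\nu_j$ to have values in $\Omega$.

Choose valuations $g_j$ of $R$ in $\mathcal V(D_j)$ with the same head tuples as the $\nu_j$. The constants in the head and subgoals of $R$ lie in $\Omega$, hence in $C$. So the map $g(Z)=(g_1(Z),\dots,g_N(Z))$ is a containment mapping from $R$ to $\Pi$, and $\Pi$ is safe.

For values in $\Omega$, a comparison with a constant of $R$ outside $C$ is always true, always false, or equivalent to a comparison with a constant in $C$. Every comparison of $R$ holds under all $g_j$. Therefore, if $\mu$ is a valuation of $\Pi$ with values in $\Omega$, then $\mu\circ g$ is a valuation of $R$. This gives $\Pi^{exp}(D)\subseteq R^{exp}(D)=Q(D)$ for all $D$ with values in $\Omega$. By automorphisms, $\Pi^{exp}(D)\subseteq Q(D)$ for all $D$. ∎

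**Theorem 6.2.** *The existence of a rewriting is in coN2EXPTIME. If a rewriting exists, there is one of size $2^{2^{O(s\log s)}}$.*

*Proof.* Each coordinate takes at most $s$ values, and arities are at most $s$. So $\Pi$ and $\Pi^{exp}$ have the stated size and can be constructed in doubly exponential time. To refute $\Pi^{exp}\sqsubseteq Q$, guess a valuation of $\Pi^{exp}$ up to automorphism, and check that $Q$ does not return its head tuple on the resulting database. This takes time $|\Pi^{exp}|^{O(s)}$, which is still doubly exponential. ∎

This completes the proof of Theorem 1.1.

## 7. Complexity of Rewriting. RSI1 Queries

### 7.1. A containment test

Let $Q\in\mathrm{SI}(\infty,1)$ have the RSI $X_0\ge c_0$ and the LSIs $X_j\le c_j$, for $j\ge1$. If $Q$ has no RSI, we use the trivial comparison $0\ge0$, so that $X_0=c_0=0$.

Let $E$ be any CQAC, and enlarge $C$ to include its constants. Form a directed graph on $C$ and the variables of $E$. It has an edge from $A$ to $B$ for each comparison $A\le B$ or $A<B$, edges in both directions for each equality, and an edge from each constant to the next. Write $A\preceq B$ if there is a path, possibly empty, from $A$ to $B$.

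Merging each strongly connected component into one term gives an equivalent query. We call it *reduced*.

Let $S$ be the least set of terms closed under the following rule.

> Put $h(X_0)$ in $S$ if $h$ is a containment mapping from $Q$ to $E$ such that, for each LSI $X_j\le c_j$, either $h(X_j)\preceq c_j$, or else $c_0\le c_j$ and $h(X_j)\preceq A$ for some $A\in S$.

**Lemma 7.1** (cf. [2]). *If $c_0\preceq A$ for some $A\in S$, then $E\sqsubseteq Q$. The converse holds when $E$ is reduced.*

*Proof.* Suppose a valuation $\mu$ of $E$ in some database returns a tuple that $Q$ does not return there. By induction on the rule, $\mu(A)<c_0$ for every $A\in S$. Indeed, whenever the rule applies, $\mu\circ h$ satisfies all LSIs and must therefore violate the RSI. So no $A\in S$ has $c_0\preceq A$.

Conversely, let $E$ be reduced and suppose there is no such $A$. Add an edge from every member of $S$ to $c_0$. This creates no new cycle, so reachability is still a partial order $\preceq'$.

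Place each variable $Z$ in the open interval of $\mathbb Q\setminus C$ immediately below the least constant $c$ with $Z\preceq'c$. If there is no such constant, place it above all constants. Within each interval, choose distinct values following a linear extension of $\preceq'$.

The resulting map $\mu$ is injective on terms and respects $\preceq'$. Since $E$ is satisfiable and reduced, $\mu$ is a valuation of $E$. For every term $Z$ and every $c\in C$,
$$\mu(Z)\le c\iff Z\preceq'c\iff Z\preceq c,\ \text{ or }\ c_0\le c\text{ and }Z\preceq A\text{ for some }A\in S .$$
By injectivity, a valuation of $Q$ in $\mu(E_0)$ with the same head tuple as $\mu$ has the form $\mu\circ h$, for a containment mapping $h$. It satisfies the LSIs, so $h(X_0)\in S$. Then $\mu(h(X_0))<c_0$, which violates the RSI. Hence $E\not\sqsubseteq Q$. ∎

When $Q$ has no RSI, the first application of the rule already succeeds. In that case a reduced $E$ is contained in $Q$ exactly when a single containment mapping has $h(X_j)\preceq c_j$ for all LSIs.

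### 7.2. Applying the test to the product

Call the variables of $\Pi$ and the constants in $C$ *visible*.

**Lemma 7.2.** *If $A\preceq B$ in $\Pi^{exp}$ for visible $A,B$, then $A\le B$ is a comparison of $\Pi$ or is trivially true. Moreover, $\Pi^{exp}$ can be reduced by reducing the expansion of each subgoal separately, and this never merges two visible terms.*

*Proof.* Each coordinate projection extends to a valuation of $\Pi^{exp}$. So $A\le B$ holds in every coordinate, which gives the first claim. It also shows that a strongly connected component has at most one visible term.

A path from a hidden variable stays in the expansion of its subgoal until it first meets a visible term. The same holds backwards. Hence a component without a visible term is strongly connected within one such expansion. In a component with a visible term $A$, each hidden variable has paths to and from $A$ within the expansion of its own subgoal. ∎

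We call the reduced expansion of a subgoal its *block*. From now on $E$ is the reduced form of $\Pi^{exp}$. It consists of the blocks and the comparisons of $\Pi$. Two blocks share only constants and common arguments of their subgoals.

**Theorem 7.3.** *For arbitrary CQAC views, the existence of a rewriting is in 2EXPTIME for $\mathrm{SI}(\infty,1)$, in EXPSPACE for $\mathrm{SI}(1,1)$, and in $\Sigma_3^p$ for $\mathrm{SI}(\infty,0)$.*

*Proof.* We use Lemmas 6.1 and 7.1. The set $S$ can be computed in time $|E|^{O(s)}$, which proves the first claim.

For the second claim, each term of $E$ has a name of exponential length: either a vector, or a subgoal of $\Pi$ together with a view variable. Whether a given atom or edge belongs to $E$ can be decided in exponential space, by evaluating the views on the $D_j$. The same holds for the safety of $\Pi$.

With one LSI, each application of the rule uses at most one earlier member of $S$. We guess the applications in order, storing only the latest member, and guess each path one edge at a time. This uses nondeterministic exponential space, which equals EXPSPACE by Savitch's theorem.

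For the third claim, suppose that $\Pi$ is a rewriting. Take a containment mapping $h$ into $E$ with $h(X_j)\preceq c_j$ for all $j$. For each subgoal of $Q$, keep one subgoal of $\Pi$ whose block contains its image. For each LSI, let $A_j$ be the first visible term on a path from $h(X_j)$ to $c_j$. It is a constant or an argument of a kept subgoal. Keep the comparison $A_j\le c_j$, which is available by Lemma 7.2.

The result is a safe subquery $R$ of $\Pi$ with the same head. The mapping $h$ shows that $R^{exp}\sqsubseteq Q$, and $Q\sqsubseteq\Pi^{exp}\sqsubseteq R^{exp}$. After renaming its variables, $R$ has polynomial size. So it suffices to guess a polynomial-size candidate and test equivalence in $\Pi_2^p$ [8]. ∎

With the lower bound of Appendix B, this completes the proof of Theorem 1.2.

## 8. Acyclic Rewritings

In this section an *atom* is a subgoal or a comparison. A CQAC is *acyclic* if its atoms can be arranged in a *join tree*, in which the nodes containing any given variable form a connected subtree. Comparisons have to count as nodes, since otherwise every cycle could be removed by expressing joins through comparisons. For semi-interval queries, this is the usual acyclicity of the relational part.

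*Proof of Theorem 1.4(a).* By Lemma 6.1, $\Pi$ is a rewriting. We unravel it into an infinite tree. The root carries a copy of some subgoal of $\Pi$. A node carrying a copy of an atom $G$ has a child for each atom $G'$ of $\Pi$. The child carries a copy of $G'$ that shares with its parent the variables common to $G$ and $G'$, and has fresh variables elsewhere. Constants are their own copies.

Let $E^*$ result from replacing each subgoal in this tree by a copy of its block. It has two lifting properties.

*(i) If $A\preceq B$ in $E$, then every copy of $A$ has a path in $E^*$ to a copy of $B$.* It suffices to lift one edge. If $A$ is hidden, the edge lies in its own block. Otherwise, use a child that carries the atom of $\Pi$ from which the edge comes. Edges between consecutive constants are always present.

*(ii) Let $h$ be a containment mapping from $Q$ to $E$, and let $A^*$ be a copy of $h(X_0)$. Then there is a containment mapping into $E^*$ that sends $X_0$ to $A^*$ and every variable $Z$ to a copy of $h(Z)$.*

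To prove (ii), choose for each subgoal of $Q$ a block that contains its image. Root a join tree of $Q_0$ at a subgoal containing $X_0$, and start at a node whose copy of the chosen block contains $A^*$. If $X_0$ is a constant, use any root and any copy of its block. Now go down the join tree. Stay at the current node when the chosen block does not change, and otherwise move to the child that carries the new block. Different blocks share only constants and common arguments, so the images agree on shared variables.

By (i), (ii) and induction on the rule of Section 7.1, every copy of a member of $S$ is derivable by that rule in $E^*$. Lemma 7.1 gives some $A\in S$ with $c_0\preceq A$. By (i), $c_0$ has a path to a copy of $A$.

This path and the derivation of that copy use finitely many nodes. Take a finite subtree containing them. For any variable that occurs only in comparisons, add a child carrying a subgoal that contains it. We obtain a safe acyclic query $R$, and $R^{exp}\sqsubseteq Q$ by Lemma 7.1. Sending copies to originals maps all atoms of $R$ into $\Pi$, so also $Q\sqsubseteq\Pi^{exp}\sqsubseteq R^{exp}$. ∎

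*Proof of Theorem 1.4(b).* Let $\Phi$ express the pigeonhole principle for $H=2^n$ holes and $H+1$ pigeons. For each pigeon $x$ we use strings $q_{x,j}$, meaning "$x$ is in hole $j$", and $u_{x,j}$, meaning "$x$ is in a hole after $j$". The clauses, for $1\le j\le H$ and $x\ne x'$, are
$$\top\rightarrow u_{x,0},\qquad u_{x,j-1}\rightarrow q_{x,j}\vee u_{x,j},\qquad u_{x,H}\rightarrow\bot,\qquad q_{x,j}\wedge q_{x',j}\rightarrow\bot .$$
With one scheme per clause, this is an unsatisfiable succinct clause set for $\ell=r=2$. Its circuit has size polynomial in $n$.

Let $m$ be the number of variables of $Q_\Phi$. Add a new relation of arity $m$ with a copy view, and add to $Q_\Phi$ all atoms of this relation over its variables. The query is now acyclic, since one subgoal contains every variable. The new subgoals are preserved by every map of the variables. So Lemma 5.3 still holds, with the new subgoals included in covers through their copy view. The proof of Lemma 5.5 is unchanged.

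All arities are polynomial in $n$. Choose $n$ so large that they are at most $H$. Suppose that $R$ is an acyclic rewriting, labelled as in Lemma 5.5. At most $H$ pigeons occur in the labels at any node of its join tree. Going down from the root, assign distinct holes to the pigeons at each node, keeping the holes of those that also occur at the parent.

Color a variable labelled $q_{x,j}$ or $u_{x,j}$ by the truth value of its label at a node containing the variable. This is well defined, because these nodes form a connected subtree. Give color 1 to variables labelled $\top$, and color 0 to all remaining labelled variables. Condition (C1) holds. Conditions (C2) and (C3) each concern a single node, where the assignment of holes is injective, so they hold too. This contradicts Lemma 5.5. ∎

## 9. Conclusions

Comparisons raise the complexity of conjunctive query containment from NP to $\Pi_2^p$. We have shown that they raise the complexity of equivalent conjunctive rewriting from NP to coN2EXPTIME, and that doubly exponential rewritings are sometimes necessary. Fixed views and four comparisons with zero in the query suffice for the full hardness. In our hard instances the cost comes from requiring a single conjunctive block, since a union of three short blocks always works.

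The closed RSI1 class of [2] is a boundary for rewriting in two ways. Within it the problem is in deterministic doubly exponential time, and acyclic Boolean queries that have rewritings have acyclic ones. With two comparisons in each direction the second property fails, and so does the first unless 2EXPTIME = N2EXPTIME.

Theorem 6.2 covers all comparisons, but we have not classified the subclasses with open semi-intervals or disequalities. We also leave open the first row of Table 1 for fixed views, and Theorem 1.4(a) for queries with head variables.

## Appendix A. Proof of Lemma 4.1

Each reduction below uses exponentially many schemes on strings of exponential length. In each, $\sigma_a(p)$ is computable in polynomial time from the input, the address and the position. So a circuit for the schemes can be constructed in polynomial time. Unused addresses repeat an existing scheme.

**The cases $(1,1)$ and $(2,1)$.** Alternating exponential space equals 2EXPTIME [5]. Take an alternating machine that runs in exponential space. We may assume that it has a unique accepting configuration, that universal configurations have two successors, and that rejecting configurations are existential with no successor.

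Encode configurations as strings, using a block of fixed length for each tape cell and recording the state in the scanned cell. Do not use the blocks of all zeros or all ones. The clauses are

- $\top\rightarrow s_{init}$ and $s_{acc}\rightarrow\bot$;
- $s\rightarrow s'$, for an existential $s$ and each successor $s'$;
- $s\rightarrow s'\vee s''$, for a universal $s$ with successors $s',s''$.

The first two clauses are schemes without $*$. For the others, use one scheme for each head position, each content of the three cells around the head, and each applicable transition or pair of transitions. It specifies those cells and has $*$ elsewhere. These schemes also generate clauses on strings that are not configurations. However, if the premise of such a clause is a configuration, then its conclusions are the required successors.

Let $F$ be the least set of strings that contains $\bot$ and contains the premise of any clause whose conclusions all lie in $F$. Every satisfying assignment is false on $F$. Conversely, making exactly the strings in $F$ false satisfies all clauses. So $\Phi$ is unsatisfiable exactly when $\top\in F$.

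On configurations, the definition of $F$ is the definition of acceptance. Hence $\Phi$ is unsatisfiable exactly when the machine accepts. This proves the case $(2,1)$. Machines without universal states need only one conclusion per clause, which gives EXPSPACE-hardness for $(1,1)$.

**The case $(2,2)$.** We use the following tiling problem. The input consists of tiles $\tau_1,\dots,\tau_q$ with horizontal and vertical compatibility relations, a word $w$ of tiles, and a number $n_0\ge|w|$ in unary. Put $m=2^{n_0}$. The question is whether the torus of side $2^m$ has a compatible tiling whose first row begins with $w$. This is N2EXPTIME-hard, by the simulation of time-bounded machines in [4, Theorem 6.1.2].

A string encodes a triple $(\lambda,x,y)$. Here $x,y$ are $m$-bit coordinates, and $\lambda$ is a tile or one of the auxiliary labels $\lambda_0,\dots,\lambda_q$. Fixed padding that contains both a zero and a one makes the length a power of two.

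For every cell $v$, and each $v'$ that is its right or upper neighbor, include the following clauses.

1. $\top\rightarrow(\lambda_0,0,0)$ and $(\lambda_0,v)\rightarrow(\lambda_0,v')$.
2. $(\lambda_q,0,0)\rightarrow\bot$ and $(\lambda_q,v')\rightarrow(\lambda_q,v)$.
3. $(\lambda_{j-1},v)\rightarrow(\tau_j,v)\vee(\lambda_j,v)$, for $1\le j\le q$.
4. $(\tau,v)\wedge(\tau',v')\rightarrow(\lambda_q,v)$, whenever $\tau,\tau'$ are incompatible in that direction.
5. $\top\rightarrow(w_j,j,0)$, for $0\le j<|w|$.

Clauses about one arbitrary cell use $*$ in all coordinate positions. Increment modulo $2^m$ is the union of $m+1$ schemes. For each $j<m$, one scheme replaces the suffix $01^j$ by $10^j$ and has $*$ in the other coordinate positions. One further scheme replaces $1^m$ by $0^m$. So the clause set is succinct.

Groups 1 and 2 make $\lambda_0$ true and $\lambda_q$ false at every cell. Group 3 then makes at least one tile true at every cell. By groups 4 and 5, choosing a true tile at each cell, and the prescribed tiles along $w$, gives a tiling.

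Conversely, take a tiling. At each cell $v$, make only its own tile true, and make $(\lambda_j,v)$ true exactly when that tile has index greater than $j$. All clauses hold. Thus $\Phi$ is unsatisfiable exactly when there is no tiling. ∎

## Appendix B. $\Sigma_3^p$-hardness for Queries without Comparisons

We reduce from the truth of $\exists\bar a\,\forall\bar b\,\exists\bar c\ \psi$, where $\psi$ is in 3CNF and $\bar a$ is nonempty. In this reduction the views depend on the input, and they compare pairs of variables.

**Construction of $Q$.** The query is Boolean. Its variables are $H$, a pair $A_j,A'_j$ for each $a_j$, and a pair $B_j,B'_j$ for each $b_j$. Its subgoals are

- $\mathit{ok}_j(Y,Y')$, $\mathit{cmp}_j(H,Y,Y',Y,Y',1)$ and $\mathit{cmp}_j(H,Y,Y',Y',Y,0)$, for both $(Y,Y')=(A_j,A'_j)$ and $(Y,Y')=(A'_j,A_j)$;
- $\mathit{bit}_j(B_j,B'_j,1)$ and $\mathit{bit}_j(B'_j,B_j,0)$;
- for each clause $\kappa$ of $\psi$, the ground atoms $\mathit{sat}_\kappa(\bar t)$ for the assignments $\bar t$ to its variables that satisfy it.

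Exchanging $A_j$ and $A'_j$ leaves $Q$ unchanged.

**Construction of the views.** For each $a_j$ there is a view
$$O_j(Y,Y')\text{ :- }\mathit{ok}_j(Y,Y'),\ \mathit{ok}_j(Y',Y),\ Y\le Y'.$$
One further view $M$ has the head $(A_1,A'_1,A_2,A'_2,\dots)$. Its body contains all subgoals of $Q$ except the $\mathit{ok}$ subgoals. Using the variables of $\psi$ as query variables, it also contains, for all applicable $j$,
$$\mathit{cmp}_j(H,A_j,A'_j,P_j,P'_j,a_j),\quad P_j\le P'_j,\qquad \mathit{bit}_j(N_j,N'_j,b_j),\quad N_j\le N'_j .$$
Finally, for each clause $\kappa$ it contains the atom $\mathit{sat}_\kappa$ on the variables of $\kappa$.

**A true formula gives a rewriting.** Let $\bar a$ be a witness. Let $R$ consist of $M(A_1,A'_1,\dots)$ and, for each $j$, of $O_j(A_j,A'_j)$ if $a_j=1$ or $O_j(A'_j,A_j)$ if $a_j=0$. Its expansion contains a copy of $Q$, so $R^{exp}\sqsubseteq Q$.

Given a valuation of $Q$, exchange the values of $A_j$ and $A'_j$ where necessary to satisfy the $O_j$ subgoals. The additional $\mathit{cmp}$ atoms of $M$ can then be satisfied with the bits $\bar a$. The additional $\mathit{bit}$ atoms can be satisfied with some $\bar b$. A suitable $\bar c$ satisfies the remaining atoms. So $Q\sqsubseteq R^{exp}$.

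**A rewriting gives a witness.** Let $R$ be a rewriting. By Lemma 7.1, there is a containment mapping $h$ from $Q$ to the reduced form of $R^{exp}$. The hidden copies of $H$ occur in no comparison, so none of them is merged with another term. Hence all $\mathit{cmp}$ subgoals of $Q$ map into the expansion of one subgoal $M(Y_1,Y'_1,\dots)$, and $\{h(A_j),h(A'_j)\}=\{Y_j,Y'_j\}$.

The image of $\mathit{ok}_j(A_j,A'_j)$ comes from an $O_j$ subgoal. So the comparisons of $R^{exp}$ imply $Y_j\le Y'_j$, or they imply $Y'_j\le Y_j$. Set $a_j=1$ in the first case and $a_j=0$ otherwise.

For any $\bar b$, choose an injective valuation $\nu$ of $Q$ with $\nu(B_j)<\nu(B'_j)$ exactly when $b_j=1$. There is a valuation of $R^{exp}$ in $\nu(Q_0)$. It gives $Y_j$ and $Y'_j$ distinct values, in the order prescribed by $a_j$. In the expansion of the chosen $M$ subgoal, the additional $\mathit{cmp}$ and $\mathit{bit}$ atoms therefore force exactly the bits $\bar a$ and $\bar b$. The $\mathit{sat}$ atoms then supply $\bar c$ with $\psi(\bar a,\bar b,\bar c)$ true. Since $\bar a$ does not depend on $\bar b$, the formula is true. ∎
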